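# A sharp bound on the cost of discarding behaviorally irrelevant states in linear neural decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential subspace identification (PSID) splits the latent state of neural activity into $n_1$ dimensions that drive a behavior and $n_2$ that do not. A decoder still has to cancel the second group, and for almost every model, optimal decoding needs all $n_1+n_2$ states. We ask how much is lost by keeping only $n_1+r$. For known, stationary linear Gaussian models with a nonsingular neural spectrum, the answer is governed by $\rho_{r+1}$, the $(r+1)$th largest canonical correlation between the irrelevant state and future neural activity. First, we construct a stable linear filter with at most $n_1+r$ states that retains a fraction $1-\rho_{r+1}^2$ of the optimal $R^2$ for every linear feature of present and future behavior. It also predicts neural activity with an error variance within the same factor of optimal. Second, the constant is the best possible for worst-case decoding, and in every model, any linear summary of this size loses at least $\rho_{r+1}^2/2$ on one of the two tasks. Finally, PSID's own decoder has no such guarantee: it can explain arbitrarily little of a behavior that two states decode almost perfectly.

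## Introduction

Only part of the dynamics in a neural recording is related to any one behavior. Sani, Pesaran and Shanechi [1] introduced PSID to isolate this part. Their model has $n_1$ latent states that drive behavior and $n_2$ that affect only neural activity. To measure the dimension of the relevant dynamics, they enlarge the fitted model until decoding stops improving, which happens at about four states in their motor cortical data. Later work extends the method [2,3] and also selects dimensions from the saturation of decoding [4].

This procedure counts the states of a *decoder*, whereas $n_1$ counts the states that *drive behavior*. The two need not agree. A good readout subtracts signals that contaminate it [5], and if those signals have memory, subtracting them takes states. How many states does a decoder have to spend on dynamics that the behavior never sees?

Two bodies of work bear on this question. In the first, a reduced-order estimator is optimized directly. This leads to coupled necessary conditions [6] or to numerical training followed by validation [7], and neither gives the attainable error in advance. In the second, a model of the observed signal is reduced using its past–future canonical correlations [8–12]. This gives guarantees in advance, but they concern the spectral factor and accumulate over the discarded correlations. For example, the relative error bound for balanced stochastic truncation [10] has the form $\prod_{j>r}(1+\bar\rho_j)/(1-\bar\rho_j)-1$. It becomes vacuous when there are many weak dynamics, and it gives no priority to a behavior.

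Here we show that, for the linear Gaussian models of PSID, only the largest discarded correlation matters. We construct a filter that achieves a sharp bound of this kind, with no dependence on the number of discarded states, the number of channels or the time scales. We then give a converse that holds in every model, and show that the decoder returned by PSID can fall arbitrarily far short. All results concern linear decoders and exact model statistics.

## Results

### Overview of the problem

We use the model of ref. 1 for neural activity $y_k$ and behavior $z_k$:

$$
x^s_{k+1}=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix}x^s_k+w_k,\qquad y_k=Cx^s_k+v_k,\qquad z_k=[\,C_{z_1}\;\;0\,]\,x^s_k+\epsilon_k. \tag{1}
$$

The two blocks have sizes $n_1\ge1$ and $n_2$, and $n_x=n_1+n_2$. Throughout, a *model* is stationary, Gaussian and minimal, with a neural spectral density that is positive definite at every frequency (Methods).

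Let $\mathcal P_k$ be the closed linear span of the past activity $y_{k-1},y_{k-2},\dots$, and let $\mathcal F_k$ be that of the future activity $y_k,y_{k+1},\dots$. A *summary* of dimension $m$ is any vector $s$ of $m$ elements of $\mathcal P_k$. A *filter* is a summary that updates itself:

$$
s_{k+1}=Ms_k+Ny_k,\qquad M\in\mathbb R^{m\times m}\text{ stable}. \tag{2}
$$

Steady-state Kalman decoders have this form. We score a summary on the two tasks used in ref. 1, behavior decoding and neural self-prediction:

$$
\mathsf{Dec}(s)=\inf_{\varphi}\frac{\operatorname{Var}E[\varphi\mid s]}{\operatorname{Var}E[\varphi\mid\mathcal P_k]},\qquad
\mathsf{Self}(s)=\inf_{\psi}\frac{\operatorname{Var}(\psi\mid\mathcal P_k)}{\operatorname{Var}(\psi\mid s)}.
$$

Here $\varphi$ ranges over finite linear combinations of the entries of $z_k,z_{k+1},\dots$, and $\psi$ over those of $y_k,y_{k+1},\dots$. Zero denominators are excluded. Both scores equal 1 for the full Kalman filter. If $\mathsf{Dec}(s)\ge 0.9$, then every behavioral variable, at every horizon, is decoded with at least 90% of its best possible $R^2$.

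Let $\xi_k$ be the first $n_1$ coordinates of the Kalman predicted state. Let $\eta_k$ be the other $n_2$ coordinates after regressing out $\xi_k$. We denote the canonical correlations between $\eta_k$ and $\mathcal F_k$ by

$$
1>\rho_1\ge\rho_2\ge\dots\ge\rho_{n_2},\qquad \rho_j=0\ \text{ for } j>n_2 .
$$

These numbers are nearly computed by PSID already. In the limit of infinite data and horizon, they are the singular values of its second-stage projection, after whitening by the covariance of future neural activity.

### Optimal decoding needs every irrelevant state in almost every model

**Proposition 1.** *Fix the dimensions of the model. For all innovation-form parameters outside a proper algebraic subset, every filter with $\mathsf{Dec}=1$ has at least $n_1+n_2$ states.*

The reason is that the state of a decoder evolves under $A-KC$, where $K$ is the Kalman gain. This matrix does not inherit the zero block of equation (1) (Supplementary Note 1). A low decoding dimension therefore generically depends on accepting some loss.

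### One canonical correlation bounds the cost of all discarded states

**Theorem 1.** *For every model and every integer $r\ge0$, the following hold.*

*(a) The filter in Table 1 has at most $n_1+r$ states and satisfies*

$$
\mathsf{Dec}(s_k)\ge1-\rho_{r+1}^2\qquad\text{and}\qquad\mathsf{Self}(s_k)\ge1-\rho_{r+1}^2 .
$$

*(b) Every summary of dimension at most $n_1+r$, whether or not it is a filter, satisfies*

$$
\mathsf{Dec}(s)\cdot\mathsf{Self}(s)\le1-\rho_{r+1}^2 .
$$

For example, suppose there are four relevant states and thousands of irrelevant ones, with $\rho_1\le0.3$. Then four states retain at least 91% of the optimal $R^2$ for all behavioral variables at once.

The key idea is to make the decoding problem harder and simultaneously give the decoder more information. We ask it to recover both the relevant state and all future neural innovations, but we also reveal the future neural activity. This modified problem is exactly a Hankel-norm approximation problem, with singular values $1,\dots,1,\rho_1,\rho_2,\dots$. Its solution can be converted into a causal filter, and the revealed future can then be withdrawn without weakening the bound (Supplementary Notes 2 and 3).

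Theorem 1 determines the number of states needed for the two tasks, up to a factor of two in the tolerance. Let $\mathcal I=-\frac12\sum_j\log(1-\rho_j^2)$ be the mutual information between $\eta_k$ and future neural activity.

**Corollary 1.** *For $0<\delta<1$, let $m(\delta)$ be the least dimension of a filter whose two scores are both at least $1-\delta$. Then*

$$
n_1+\#\{j:\rho_j^2>2\delta\}\ \le\ m(\delta)\ \le\ n_1+\#\{j:\rho_j^2>\delta\}\ \le\ n_1+2\mathcal I/\delta .
$$

### The bound is sharp for decoding alone

Theorem 1(b) involves both tasks, and it has to: irrelevant dynamics confined to independent channels cost a decoder nothing. In the worst case, however, decoding alone incurs the full loss.

**Theorem 2.** *Fix $0<\delta<\rho^2<1$. There is $\kappa=\kappa(\delta,\rho)\in(0,1)$ such that, for all $n_1,n_2\ge1$, some model has $\rho_1=\dots=\rho_{n_2}=\rho$ and requires more than $\kappa n_2$ states of every filter with $\mathsf{Dec}\ge1-\delta$. If $\rho^2=4\delta\le\frac12$, we can take $\kappa=1/15$, and more than $\mathcal I/(60\delta)$ states are required.*

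Taking $n_2$ large shows that the decoding constant in Theorem 1(a) cannot be raised for any given $n_1$, $r$ and $\rho_{r+1}$. The order $\mathcal I/\delta$ in Corollary 1 is also optimal. These models have an abrupt threshold: a loss of $\rho^2$ needs no extra states, while any fixed smaller loss needs a constant fraction of all $n_2$ (Supplementary Note 4).

### A guarantee also holds below the relevant dimension

One may also want to truncate the relevant states. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the limiting singular values of the first-stage projection in PSID (Methods). Let $\bar\rho_1\ge\bar\rho_2\ge\cdots$ be the canonical correlations between $\mathcal P_k$ and $\mathcal F_k$.

**Corollary 2.** *For all integers $m_1,r\ge0$, some filter with at most $m_1+r$ states has the following property. For every unit vector $c$, the optimal estimate $\hat z=E[c^Tz_k\mid\mathcal P_k]$ satisfies*

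$$
\operatorname{Var}(\hat z\mid s_k)^{1/2}\le\sigma_{m_1+1}+\bar\rho_{r+1}\operatorname{Var}(\hat z)^{1/2}.
$$

The left side is the square root of the filter's excess mean-square error (Supplementary Note 5).

### The PSID decoder can miss a behavior that two states capture

PSID decodes by running the Kalman filter of its reduced model and regressing behavior on the estimated state. One might expect this to work well whenever $\rho_1$ is small. It need not.

**Theorem 3.** *For every integer $m\ge2$ and every $0<\delta<1$, there is a model with scalar behavior, $n_1=2$ and $\rho_1^2\le\delta$ in which:*

*(a) a two-state filter decodes $z_k$ with $R^2\ge1-\delta$;*

*(b) PSID, given exact covariances and any horizon of at least 3, decodes $z_k$ with $R^2\le\delta$ at every state dimension up to $m$.*

*Part (b) holds for every division of the states between the two stages, with or without z-scoring.*

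In this example, PSID can recover the relevant dynamics exactly, but it treats a small irrelevant signal as white noise and so cannot cancel it. The successful filter mixes that signal into one of its two states. This slightly degrades that state and makes the cancellation exact (Supplementary Note 6).

## Discussion

We have shown that the cost of discarding irrelevant states is bounded by a single canonical correlation, and that the bound is sharp. For the best linear decoder, the dimension at which performance saturates depends on the tolerance. It is at most $n_1+\#\{j:\rho_j^2>\delta\}$ at tolerance $\delta$, and it is generically $n_1+n_2$ at zero tolerance. This does not contradict the low dimensions reported in ref. 1, whose data we have not reanalyzed. It suggests reporting the whitened second-stage singular values alongside a decoding curve, since they certify what a decoder of a given size can achieve.

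The closest earlier work is model reduction by phase matching [11,12]. It applies the Hankel approximation theorem [13,14] to the operator whose singular values are the past–future canonical correlations [15]. Our operator reduces to that one when there is no behavior, and we take the use of Hankel approximation from this literature. To our knowledge, the behavior-dependent operator, its conversion into a causal decoder and the resulting mean-square bounds are new. Phase matching and balanced stochastic truncation control a uniform spectral error, which is a stronger requirement than mean-square accuracy. Our result shows that their accumulation over discarded correlations is unnecessary for decoding and prediction.

Compressing the past by canonical variates [8] or by an information bottleneck [16] generally gives a summary that cannot update itself. Chung and Tiomkin [17] address this gap by numerical optimization. For the joint criterion in our proof, equation (5), there is no gap: a time-invariant filter is optimal among all linear summaries of its dimension. The bound $2\mathcal I/\delta$ parallels the window length of order $\mathcal I/\delta$ in Sharan et al. [18], which concerns predicting a sequence from its own past. Song [19] gives matching state counts for specific scalar long-memory forecasting problems, whereas Theorem 1 covers every model of the form (1).

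Our results have three limitations. First, the construction starts from a full-order model, and we have not analyzed the effect of estimating it from finite data. Second, the lower bounds do not cover nonlinear decoders such as those in ref. 3. Finally, the filter is designed for estimation, and its eigenvalues need not be those of $A_{11}$. The first stage of PSID remains the appropriate tool for identifying those eigenvalues. Theorem 3 is a worst-case construction and makes no claim about typical recordings.

## Methods

### Dynamic model

#### Model formulation

In equation (1), all processes are zero-mean, stationary and jointly Gaussian. The pair $(w_k,v_k)$ is white, its two parts may be correlated, and $\epsilon$ is independent of it. The transition matrix $A$ is stable, the realization is minimal for $y$, and $(A_{11},C_{z_1})$ is observable. The spectral density of $y$ is positive definite on the unit circle. We write $C_z=[\,C_{z_1}\;\;0\,]$.

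The predicted state $x_k=E[x^s_k\mid\mathcal P_k]$ obeys the innovation form [20,21]

$$
x_{k+1}=Ax_k+Ke_k,\qquad y_k=Cx_k+e_k. \tag{3}
$$

Here $e_k$ is independent of $\mathcal P_k$ and has covariance $\Lambda\succ0$. The matrix $F=A-KC$ is stable, $P=\operatorname{Cov}x_k\succ0$, and $x_{k+1}=Fx_k+Ky_k$.

We use the coordinates $x_k=(\xi_k,\eta_k)$. They preserve the zero blocks in equation (1) and give $P=\operatorname{diag}(P_1,P_2)$. With $L=[\,I\;\;0\,]$ and $K_1=LK$,

$$
\xi_{k+1}=A_{11}\xi_k+K_1e_k,\qquad E[z_{k+j}\mid\mathcal P_k]=C_{z_1}A_{11}^j\xi_k\quad(j\ge0).
$$

Define

$$
J=L^TP_1^{-1}L,\qquad O=\sum_{j\ge0}(F^T)^jC^T\Lambda^{-1}CF^j,\qquad\Omega=J+O. \tag{4}
$$

#### Backward innovations

Let $b_k$ be $y_k-E[y_k\mid\mathcal F_{k+1}]$, normalized to have identity covariance. This sequence is white, and $\mathcal F_k=\mathcal F_{k+1}\oplus\operatorname{span}b_k$. The steady-state backward Kalman predictor [20,21] gives

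$$
b_k=\sum_{l\ge0}\Phi_ly_{k+l}.
$$

The coefficients $\Phi_l$ decay exponentially because the spectral density is rational and positive definite.

### Hankel-norm approximation

The Hankel matrix of a stable triple $(F,B,H)$ is $[HF^{i+j}B]_{i,j\ge0}$, acting on square-summable sequences. Its nonzero squared singular values are the nonzero eigenvalues of the product of the Gramians $\sum_jF^jBB^T(F^T)^j$ and $\sum_j(F^T)^jH^THF^j$. The numbers $\sigma_j$ in Corollary 2 are the singular values for $(A_{11},K_1\Lambda^{1/2},C_{z_1})$.

We use the following theorem of Adamjan, Arov and Krein [13], in the matrix form of Glover [14].

**Hankel approximation theorem.** *For every stable real triple and every $m\ge0$, there is a stable real triple $(M,\hat B,\hat H)$ of state dimension at most $m$ such that the operator-norm distance between the two Hankel matrices equals the $(m+1)$th singular value of the first.*

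Ref. 14 gives explicit formulas, which carry over to discrete time by the bilinear transform.

### Construction of the filter

**Table 1. Filter with at most $n_1+r$ states, given the model (3).**

1. Compute $\Omega$ from equation (4).
2. Factor $\Omega-F^T\Omega F=H^TH$, which is possible by Lemma 3.
3. Compute the coefficients $\Phi_l$ and the matrix $B=E[x_{k+1}b_k^T]$.
4. Apply the Hankel approximation theorem to $(F,B,H)$ with $m=n_1+r$, obtaining $(M,\hat B,\hat H)$.
5. Set $N=\sum_{l\ge0}M^l\hat B\Phi_l$.
6. Run $s_{k+1}=Ms_k+Ny_k$. Read out behavior and future neural activity by linear regression on $s_k$.

## Supplementary Notes

### Supplementary Note 1: Proof of Proposition 1

If $\mathsf{Dec}(s_k)=1$, then $C_zx_k=Ds_k$ for some matrix $D$. Since the neural spectral density is nonsingular, the transfer functions agree:

$$
C_z(\zeta I-F)^{-1}K=D(\zeta I-M)^{-1}N .
$$

Because $P\succ0$, the pair $(A,K)$ is reachable, and hence so is $(F,K)$. If $(F,C_z)$ is observable, the left side is a minimal realization, so $M$ has dimension at least $n_x$.

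Failure of observability is an algebraic condition on $(A,C,K,C_z)$. It therefore suffices to find one choice with the required zero blocks for which the pair is observable. Take the first row of $C_z$ to be $(1,0,\dots,0)$ and let $F$ be the upper shift matrix. Obtain $A$ from $F$ by setting the entry $(n_1,n_1+1)$, if present, to zero. Then $A$ is block lower triangular, and $A-F$ has rank at most one, so it equals $KC$ for suitable $K$ and $C$. This pair $(F,C_z)$ is observable. ∎

### Supplementary Note 2: A joint criterion for decoding and self-prediction

For a summary $s$, put $\Pi=\operatorname{Cov}(x_k\mid s)$ and $\Delta=\operatorname{Cov}(x_k\mid s,\mathcal F_k)$. For unit vectors $u\in\mathbb R^{n_x}$, define

$$
\alpha(u)=u^T\Pi^{1/2}J\Pi^{1/2}u,\qquad\beta(u)=u^T\Pi^{1/2}O\Pi^{1/2}u .
$$

**Lemma 1.** *We have $\mathsf{Dec}(s)=\min_u(1-\alpha(u))$, $\mathsf{Self}(s)=\min_u(1+\beta(u))^{-1}$ and*

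$$
\mathsf E(s):=1-\lambda_{\max}(\Omega\Delta)=\min_u\frac{1-\alpha(u)}{1+\beta(u)}. \tag{5}
$$

*Consequently,*

$$
\mathsf{Dec}(s)\,\mathsf{Self}(s)\le\mathsf E(s)\le\min\{\mathsf{Dec}(s),\mathsf{Self}(s)\}. \tag{6}
$$

*Proof.* By observability of $(A_{11},C_{z_1})$, the variables $E[\varphi\mid\mathcal P_k]$ are exactly the linear functionals of $\xi_k$. Hence

$$
1-\mathsf{Dec}(s)=\max_{c\ne0}\frac{c^TL\Pi L^Tc}{c^TP_1c}=\lambda_{\max}(\Pi^{1/2}J\Pi^{1/2}).
$$

This proves the first formula and shows that $0\le\alpha\le1$.

Next, iterating $x_{k+1}=Fx_k+Ky_k$ gives

$$
y^\circ_j:=\Lambda^{-1/2}\Big(y_{k+j}-\sum_{l<j}CF^{j-1-l}Ky_{k+l}\Big)=\Lambda^{-1/2}CF^jx_k+\Lambda^{-1/2}e_{k+j}.
$$

The transformation from $(y_{k+j})_{j\ge0}$ to $(y_j^\circ)_{j\ge0}$ is block triangular and invertible, so both have the same finite linear combinations. In stacked form, $y^\circ=\mathcal Gx_k+e^\circ$. Here $\mathcal G^T\mathcal G=O$, and $e^\circ$ is standard white noise independent of $\mathcal P_k$.

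For $\psi=c^Ty^\circ$ we obtain

$$
\operatorname{Var}(\psi\mid\mathcal P_k)=|c|^2,\qquad\operatorname{Var}(\psi\mid s)=|c|^2+|\Pi^{1/2}\mathcal G^Tc|^2 .
$$

Taking the infimum of the ratio proves the second formula.

Finally, Gaussian conditioning on $y^\circ$ gives

$$
\Delta=\Pi^{1/2}\big(I+\Pi^{1/2}O\Pi^{1/2}\big)^{-1}\Pi^{1/2}. \tag{7}
$$

Thus $\lambda_{\max}(\Omega\Delta)$ is the largest generalized eigenvalue of $\Pi^{1/2}(J+O)\Pi^{1/2}$ relative to $I+\Pi^{1/2}O\Pi^{1/2}$. This equals $\max_u(\alpha+\beta)/(1+\beta)$, which proves (5). Both factors $1-\alpha$ and $(1+\beta)^{-1}$ lie in $[0,1]$, so (6) follows. ∎

**Lemma 2.** *Let $\tilde P=\operatorname{Cov}(x_k\mid\mathcal F_k)$. The eigenvalues of $\Omega\tilde P$ are $1$, repeated $n_1$ times, and $\rho_1^2,\dots,\rho_{n_2}^2$.*

*Proof.* Equation (7) with $\Pi=P$ gives $\tilde P=(P^{-1}+O)^{-1}$. Therefore

$$
I-\Omega\tilde P=(P^{-1}-J)\tilde P=\begin{bmatrix}0&0\\0&P_2^{-1}\end{bmatrix}\tilde P .
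$$

This matrix is block triangular, with diagonal blocks $0$ and $P_2^{-1}\operatorname{Cov}(\eta_k\mid\mathcal F_k)$. By the definition of canonical correlations, the second block has eigenvalues $1-\rho_j^2$. These are positive because $\tilde P\succ0$. ∎

The next lemma is where the zero block of $A$ is used.

**Lemma 3.** $\Omega-F^T\Omega F\succeq0$.

*Proof.* Since $\xi$ has its own recursion, $P_1=A_{11}P_1A_{11}^T+K_1\Lambda K_1^T$. Hence

$$
U=P_1^{-1/2}\big[\,A_{11}P_1^{1/2}\;\;\;-K_1\Lambda^{1/2}\,\big]
$$

satisfies $UU^T=I$, and so $U^TU\preceq I$. Because $LF=A_{11}L-K_1C$,

$$
P_1^{-1/2}LF=U\begin{bmatrix}P_1^{-1/2}L\\\Lambda^{-1/2}C\end{bmatrix}.
$$

It follows that $F^TJF\preceq J+C^T\Lambda^{-1}C$. Adding $F^TOF=O-C^T\Lambda^{-1}C$ proves the claim. ∎

### Supplementary Note 3: Proofs of Theorem 1 and Corollary 1

Put $m=n_1+r$ and $\gamma=\rho_{r+1}$. We show that the largest value of $\mathsf E$ over summaries of dimension at most $m$ is $1-\gamma^2$, and that the filter in Table 1 attains it. Both parts of Theorem 1 then follow from (6).

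**No summary does better.** Conditioning on $m$ further scalars changes a covariance by a matrix of rank at most $m$. Thus $\Delta=\tilde P-Z$ with $Z\succeq0$ and $\operatorname{rank}Z\le m$. Weyl's inequality, applied after multiplying on both sides by $\Omega^{1/2}$, and Lemma 2 give

$$
\lambda_{\max}(\Omega\Delta)\ge\lambda_{m+1}(\Omega\tilde P)=\gamma^2 .
$$

Eigenvalues are listed in decreasing order and padded with zeros.

**Step 1: the state with the future removed is driven by white noise.** Let $\tilde x_k=x_k-E[x_k\mid\mathcal F_k]$. Since $y_k\in\mathcal F_k$,

$$
x_{k+1}-E[x_{k+1}\mid\mathcal F_k]=F\tilde x_k .
$$

Since $\mathcal F_k=\mathcal F_{k+1}\oplus\operatorname{span}b_k$, we also have $E[x_{k+1}\mid\mathcal F_k]=E[x_{k+1}\mid\mathcal F_{k+1}]+Bb_k$. Together these give

$$
\tilde x_{k+1}=F\tilde x_k+Bb_k,\qquad\text{so}\qquad\tilde x_k=\sum_{j\ge0}F^jBb_{k-1-j}.
$$

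The reachability Gramian of $(F,B)$ is therefore $\tilde P$. By Lemma 3 and the stability of $F$, the observability Gramian of $(F,H)$ is $\Omega$. By Lemma 2, the $(m+1)$th Hankel singular value of $(F,B,H)$ is $\gamma$.

**Step 2: Hankel approximation compresses this state.** Take $(M,\hat B,\hat H)$ from Table 1 and set

$$
\tilde s_k=\sum_{j\ge0}M^j\hat Bb_{k-1-j}.
$$

The sequence $(HF^i\tilde x_k-\hat HM^i\tilde s_k)_{i\ge0}$ is the difference of the two Hankel matrices applied to the white sequence $(b_{k-1},b_{k-2},\dots)$. Its covariance operator is therefore at most $\gamma^2I$.

Let $\mathcal H$ stack the matrices $HF^i$, so that $\mathcal H^T\mathcal H=\Omega$. Conditional expectation is the best estimate from $\tilde s_k$, so $\mathcal H\operatorname{Cov}(\tilde x_k\mid\tilde s_k)\mathcal H^T\preceq\gamma^2I$. Equivalently,

$$
\lambda_{\max}\big(\Omega\operatorname{Cov}(\tilde x_k\mid\tilde s_k)\big)\le\gamma^2. \tag{8}
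$$

**Step 3: the compressed state is a causal filter plus future activity.** Substituting the expansion of $b$ gives the absolutely convergent sum

$$
\tilde s_k=\sum_{j,l\ge0}M^j\hat B\Phi_l\,y_{k-1-j+l}.
$$

The terms with $l>j$ belong to $\mathcal F_k$. Setting $n=j-l$ in the other terms, we find that they sum to

$$
\sum_{n\ge0}M^n\Big(\sum_{l\ge0}M^l\hat B\Phi_l\Big)y_{k-1-n}=\sum_{n\ge0}M^nNy_{k-1-n}=s_k .
$$

Thus the entries of $\tilde s_k-s_k$ lie in $\mathcal F_k$, and conditioning on $(s_k,\mathcal F_k)$ is the same as conditioning on $(\tilde s_k,\mathcal F_k)$. The pair $(\tilde x_k,\tilde s_k)$ is independent of $\mathcal F_k$. Hence

$$
\Delta=\operatorname{Cov}(x_k\mid s_k,\mathcal F_k)=\operatorname{Cov}(\tilde x_k\mid\tilde s_k).
$$

Equation (8) now gives $\mathsf E(s_k)\ge1-\gamma^2$, which proves Theorem 1. ∎

**Proof of Corollary 1.** A summary of dimension less than $n_1$ is uncorrelated with some nonzero functional of $\xi_k$, so it has $\mathsf{Dec}=0$. We may therefore write $m(\delta)=n_1+r$ with $r\ge0$. Theorem 1(b) gives $\rho_{r+1}^2\le1-(1-\delta)^2\le2\delta$, which is the first inequality. The second follows from Theorem 1(a). For the third, each $j$ with $\rho_j^2>\delta$ contributes more than $\delta/2$ to $\mathcal I$. ∎

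### Supplementary Note 4: Proof of Theorem 2

**The model.** First let $n_1=1$ and write $n=n_2$. Put $c_0=\rho/\sqrt{1-\rho^2}$ and $c=c_0/\sqrt{1+\theta^2}$, where $\theta>0$ is chosen below. With independent standard white sequences $a,u,\nu$, define

$$
y^{(1)}_k=a_k+cu_{k-n},\qquad y^{(2)}_k=u_k,\qquad y^{(3)}_k=\theta a_{k-1}+\nu_k,\qquad z_k=a_{k-1}.
$$

The map from $(a,u,\nu)$ to $y$ has a causal inverse with finite memory. The state consists of $\xi_k=a_{k-1}$ and $\eta_k=(u_{k-1},\dots,u_{k-n})$. It has identity covariance and is observable from $y$, so all our assumptions hold.

For $0\le j<n$, the triple $(u_{k+j-n},\,y^{(1)}_{k+j},\,y^{(3)}_{k+j+1})$ is independent of the other entries of $\eta_k$ and of the other future observations. Given $y^{(3)}_{k+j+1}$, the variable $a_{k+j}$ has variance $1/(1+\theta^2)$. Each squared canonical correlation therefore equals

$$
\frac{c^2}{c^2+1/(1+\theta^2)}=\frac{c_0^2}{c_0^2+1}=\rho^2 .
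$$

**A good decoder has a large weight at lag $n$.** Suppose that an $m$-state filter has $\mathsf{Dec}\ge1-\delta$. Then it has a readout

$$
f=\sum_{j\ge0}\big(h_jy^{(1)}_{k-1-j}+g_jy^{(2)}_{k-1-j}+l_jy^{(3)}_{k-1-j}\big)
$$

with $\operatorname{Var}f=1$ and $\operatorname{Cov}(f,z_k)=h_0\ge\sqrt{1-\delta}$.

Let $T$ be the unit delay on sequences. The coefficient sequences of $f$ on $a$, $u$ and $\nu$ are $h+\theta Tl$, $g+cT^nh$ and $l$. Their squared norms sum to 1, and the first sequence begins with $h_0$. Consequently,

$$
\|g+cT^nh\|\le\sqrt\delta,\qquad\|h\|\le\|h+\theta Tl\|+\theta\|l\|\le\sqrt{1+\theta^2}.
$$

It follows that

$$
\|g\|\le c_0+\sqrt\delta,\qquad|g_n|\ge c\sqrt{1-\delta}-\sqrt\delta. \tag{9}
$$

Because $\delta<\rho^2$, we have $c_0\sqrt{1-\delta}>\sqrt\delta$. Fix $\theta$ small enough that the lower bound in (9) is positive.

**A small filter cannot have such a weight.** We can write $g_j=d^TM^jp$, where $p$ is a column of $N$. Restrict $M$ to the subspace reachable from $p$, whose dimension is $m'\le m$. Choose a basis in which $\sum_jM^jpp^T(M^T)^j=I$.

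Then $MM^T=I-pp^T\preceq I$, so $|M^jp|$ is nonincreasing in $j$. Moreover, $\sum_j|M^jp|^2=m'$ and $\|g\|=|d|$. Hence $g_n^2\le\|g\|^2m/(n+1)$. Combining this with (9) gives

$$
m\ge\kappa\,(n+1),\qquad\kappa=\left(\frac{c\sqrt{1-\delta}-\sqrt\delta}{c_0+\sqrt\delta}\right)^2\in(0,1).
$$

If $\rho^2=4\delta\le\frac12$, then $c_0\sqrt{1-\delta}\ge2\sqrt\delta$ and $c_0\le\sqrt{8\delta}$. As $\theta\to0$, the limit of $\kappa$ is at least $(1+\sqrt8)^{-2}>1/15$. Also $\mathcal I=-\frac n2\log(1-4\delta)\le4\delta n$. This proves the last claim.

For $n_1>1$, append $n_1-1$ independent channels of the form $\omega_k+\frac12\omega_{k-1}$, with $\omega$ white, each with its own behavioral coordinate $\omega_{k-1}$. The $\rho_j$ are unchanged. These channels only add independent variance to $f$, so the three squared norms sum to at most 1 and the same argument applies. ∎

### Supplementary Note 5: Proof of Corollary 2

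Apply the Hankel approximation theorem to $(A_{11},K_1\Lambda^{1/2},C_{z_1})$ with dimension $m_1$. It gives a stable recursion $\xi'_{k+1}=A'\xi'_k+K'e_k$ of dimension at most $m_1$. The first block row of the Hankel error shows that $\operatorname{Var}(\hat z\mid\xi'_k)\le\sigma_{m_1+1}^2$ for every unit vector $c$. If $\xi'=0$, this already proves the claim.

Otherwise, the vector $(\xi'_k,x_k)$ satisfies an innovation form for the same $y$. Its closed-loop matrix

$$
\begin{bmatrix}A'&-K'C\\0&F\end{bmatrix}
$$

is stable. Restrict to the reachable subspace, which this matrix preserves. Choose coordinates that begin with a basis for the span of the entries of $\xi'_k$.

We obtain a system (3) with $P\succ0$, $F$ stable and $A$ block lower triangular. If $\mathsf{Dec}$ is defined through the linear functionals of the first block, these are the only properties of the state used in Notes 2 and 3. The new $\rho_j$ are canonical correlations between a subspace of $\mathcal P_k$ and $\mathcal F_k$, so they are at most $\bar\rho_j$.

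There is therefore a filter with at most $m_1+r$ states that estimates each functional of $\xi'_k$ with relative error variance at most $\bar\rho_{r+1}^2$. Apply this to $E[\hat z\mid\xi'_k]$, whose variance is at most $\operatorname{Var}\hat z$, and use the triangle inequality. ∎

### Supplementary Note 6: Proof of Theorem 3

**The model.** Let $t=\sqrt{\delta/2}$, and let all driving sequences be independent standard white noises. The behavior and four *core* channels are

$$
z_k=a_{k-1}+tu_{k-2},\qquad y^{(1)}_k=a_k+t^{-2}u_{k-1}+t^{-1}g_{k-1},
$$

$$
y^{(2)}_k=u_k,\qquad y^{(3)}_k=g_k,\qquad y^{(4)}_k=z_k+\nu_k .
$$

The relevant state is $\xi_k=(z_k,u_{k-1})$, and the irrelevant core state is $g_{k-1}$.

Add $m$ independent *distractor* blocks. Each has one channel $\omega_k$ and $d$ channels $t\omega_{k-1}+\mu_k+\mu^{(l)}_k$, for $l=1,\dots,d$. Its state is $\omega_{k-1}$. All states are functions of the last two observations, have nonsingular joint covariance and are observable from $y$. The observations are a causally invertible finite-memory transform of white noise with nonsingular covariance. Thus our assumptions hold, with $n_1=2$.

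Each distractor has squared canonical correlation $t^2/(t^2+1+1/d)\le t^2$. The future observations that carry information about $g_{k-1}$ are $y^{(1)}_k$ and $y^{(4)}_{k+1}=a_k+tu_{k-1}+\nu_{k+1}$. The corresponding squared canonical correlation is $t^{-2}/(t^{-2}+V)$, where

$$
V=\operatorname{Var}\big(a_k+t^{-2}u_{k-1}\mid y^{(4)}_{k+1}\big)\ge\operatorname{Var}\big(t^{-2}u_{k-1}\mid a_k,\ tu_{k-1}+\nu_{k+1}\big)=\frac{t^{-4}}{1+t^2}.
$$

Hence $\rho_1^2\le t^2(1+t^2)\le\delta$.

**A two-state filter.** The recursion

$$
s^{(1)}_{k+1}=y^{(1)}_k-s^{(2)}_k,\qquad s^{(2)}_{k+1}=t^{-2}y^{(2)}_k+t^{-1}y^{(3)}_k
$$

is stable and gives $s^{(1)}_k=a_{k-1}$. It achieves $R^2=1/(1+t^2)\ge1-\delta$, which proves (a).

**The second stage of PSID selects only distractors.** We follow Table 1 of ref. 1. The projection of future behavior onto past activity has two nonzero rows, $z_k$ and $tu_{k-1}$. They are uncorrelated, and the first has the larger variance. Stage 1 therefore extracts nothing, $z_k$ alone, or $\xi_k$, up to scaling. For a horizon of at least 3, its next-step states are the time shifts of these states.

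The covariance of the second-stage projection is block diagonal across the core and the distractors. The core singular values are bounded independently of $d$ and of the horizon. Each distractor has squared singular value $dt^2$, or $dt^2/(2+t^2)$ after z-scoring. For large $d$, the top $m$ singular values all belong to distractors.

The fitted regressions and noise covariances then split into a core block and a distractor block, and so does the fitted Kalman filter. Its distractor part is independent of the core and of the behavior.

**The core part cannot cancel $g$.** If stage 1 extracts nothing, then $R^2=0$.

If stage 1 extracts $\xi_k$, the fitted model is the true core with $g_{k-1}$ in the first channel replaced by fresh white noise. Its Kalman predictor is

$$
\hat\xi^{(1)}_{k+1}=ty^{(2)}_{k-1}+\frac{y^{(1)}_k-t^{-2}y^{(2)}_{k-1}}{1+t^{-2}},\qquad\hat\xi^{(2)}_{k+1}=y^{(2)}_k .
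$$

If stage 1 extracts only $z_k$, the fitted transition coefficient is zero. The state residual is $a_k+tu_{k-1}$, and the observation residuals are $(y^{(1)}_k,u_k,g_k,\nu_k)$. The latter are mutually uncorrelated, and only the first is correlated with the state residual. The predicted state at time $k+1$ is therefore a multiple of $y^{(1)}_k$.

In both cases, on the true data, the core filter state at time $k$ is a linear function of $u_{k-1}$, $u_{k-2}$ and $a_{k-1}+t^{-1}g_{k-2}$. Regressing $z_k$ on these three variables gives

$$
R^2=\frac{t^2+1/(1+t^{-2})}{1+t^2}\le2t^2=\delta .
$$

Rescaling the channels does not change this span, so (b) also holds after z-scoring. ∎
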